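\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\W}{\mathcal W}
\newcommand{\bsf}{\boldsymbol f}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\bh}{\boldsymbol h}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\lam}{\boldsymbol\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\Om}{\Omega}
\newcommand{\Lg}{\Lambda_{\rm good}}
\newcommand{\Lb}{\Lambda_{\rm bad}}

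\title{Worst-Case Error of Wavelet Frame Based Image Restoration:\\ When Gaussian Blur Helps Random Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the width $\sigma$ of a Gaussian blur affects the wavelet frame based restoration of an $N\times N$ image from $m$ random pixels of its blurred version. The images are bounded and have frame norm $O(N)$, with weights for which this norm is equivalent to the total variation. For noise-free data and a density $\rho=m/N^2$ below an absolute constant, we find the order of the worst-case mean squared error, with probability tending to one. It is $\min\{1,N/(m\max\{\sigma,1\})\}+\sqrt{\ln m/m}$ if $\rho\sigma^2\le c\sqrt{\ln m}$, and $1/\sqrt m$ if $\rho\sigma^2\ge C\sqrt{\ln m}$. No method has a smaller order. Thus blur lowers this error, although it makes the problem exponentially ill conditioned. We also prove upper bounds for noisy data, and we transfer them to the underlying function.
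\end{abstract}

\section{Introduction}

An image is often blurred before some of its pixels are lost. The task is then to restore $\bsf\in[0,M]^\Om$ from
\begin{equation}\label{data}
\bg[k]=(\A_\sigma\bsf)[k]+\boldsymbol\eta[k],\quad k\in\La,\qquad\text{where}\quad\frac1{|\La|}\sum_{k\in\La}\boldsymbol\eta[k]^2\le\eta^2 .
\end{equation}
A standard way to do so is the analysis based model
\begin{equation}\label{model}
\min_{\bu\in[0,M]^\Om}\|\lam\cdot\W\bu\|_1\quad\text{subject to}\quad\frac1{|\La|}\sum_{k\in\La}\big|(\A_\sigma\bu)[k]-\bg[k]\big|^2\le\eta^2 ,
\end{equation}
where $\W$ is a B-spline wavelet frame transform and $\lam$ is a family of weights. We write $\bu^\La$ for any solution. Our setting is the following.
\begin{enumerate}
\item $\Om=\{0,\dots,N-1\}^2$, and images are extended periodically.
\item $\La$ is a uniformly random $m$-subset of $\Om$, and $\rho=m/N^2$.
\item $\A_\sigma\bu=\sum_{j\in\Z^2}\ba_\sigma[j]\,\bu[\cdot-j]$, where $\ba_\sigma[j]$ is proportional to $e^{-\|j\|_2^2/(2\sigma^2)}$ and has sum one. We let $\A_0$ be the identity.
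\end{enumerate}

Cai, Shen and Ye \cite{CSY} estimated the error of such a model for inpainting, and Cai, Choi and Wei \cite{CCW} treated total variation inpainting. Cai, Choi and Yang \cite{CCY} brought a degradation operator into the theory, with $\A_\sigma$ as one of their examples. For unit weights and an image with $\|\lam\cdot\W\bsf\|_1=O(N)$, their Theorem~2.8 gives, with high probability,
\begin{equation}\label{old}
\frac1{N^2}\|\bu^\La-\bsf\|_2^2\le C\,\sigma_{\min}^{-2}(\A_\sigma)\Big(\sqrt{N/m}\,(\ln N)^{3/2}+\eta^2\Big).
\end{equation}
Here $\sigma_{\min}$ is the smallest singular value, and for even $N$ the factor $\sigma_{\min}^{-2}(\A_\sigma)$ has order $e^{2\pi^2\sigma^2}$. This suggests that a blur of a few pixels is already very harmful. We ask how the error really depends on $\sigma$.

For noise-free data the dependence goes in the opposite direction. Put
\[
\sigma_+=\max\{\sigma,1\},\qquad s=\rho\sigma_+^2,\qquad r=\sqrt{\ln m/\rho}.
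\]
Thus $s$ is roughly the number of samples under one blur kernel. For small $\rho$, the largest holes in $\La$ have radius of order $r$. We prove that, for $\rho$ below an absolute constant and with probability tending to one, the worst-case mean squared error over images of frame norm $O(N)$ has the exact order
\begin{equation}\label{goal}
\begin{cases}
\min\{1,\,N/(m\sigma_+)\}, & s\le 1/\ln m,\\[2pt]
\sqrt{\ln m/m}, & 1/\ln m\le s\le c_0\sqrt{\ln m},\\[2pt]
1/\sqrt m, & s\ge C_0\sqrt{\ln m}.
\end{cases}
\end{equation}
The weights must satisfy A1 and A2 of Section~\ref{prelim}, as unit weights on a fixed number of levels do. For example, if $m=N$, the error has order one without blur and order $\sqrt{\ln N/N}$ for $\sigma=\sqrt N$. The last line of \eqref{goal} has no upper limit on $\sigma$.

Two effects explain \eqref{goal}. First, the model can fit an isolated sample with a spot of radius $\sigma_+$, at a cost proportional to $\sigma_+$. A wider blur makes such spots more expensive. Second, features can hide in the holes of $\La$. A blurred image is analytic, and for $s\ge C_0\sqrt{\ln m}$ the surrounding samples control it inside the holes. This happens at the width $\rho^{-1/2}(\ln m)^{1/4}$, which is much smaller than $r$.

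Noise limits the gain. For $\sigma\le r$ our upper bound only acquires the term $C\eta^2$, with an absolute constant $C$. The bound for the last line of \eqref{goal} acquires the term $4e^s\eta^2$. The factor $e^s$ is $m^{o(1)}$ at the threshold, but for very wide blur this bound needs very accurate data. In the window $c_0<s/\sqrt{\ln m}<C_0$ we only show that the error lies between the two neighbouring rates.

To our knowledge, \eqref{old} is the best estimate so far for \eqref{model} with blur, and no matching lower bounds were known. Several related problems are well understood. For unblurred values of continuous Sobolev functions, it is known exactly when the holes of a random sample cost a logarithm \cite{HKNPU,KS}. Estimation of functions of bounded variation from noisy scattered values is studied in \cite{HGT}, and spikes at isolated data points are familiar in semi-supervised learning \cite{NSZ}. Compressed sensing bounds such as \cite{NW} need a restricted isometry property, which we do not assume. Observation of the heat flow on a regular lattice is studied in \cite{WZZ}. Low-pass filtering before regular subsampling is, of course, classical.

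Our proofs do not use covering numbers. The upper bounds rest on a trace estimate in the spirit of Meyers and Ziemer \cite{MZ}, and on Kovrijkine's approach to the Logvinenko--Sereda theorem \cite{Kov} combined with Yomdin's discrete Remez inequality \cite{Yom}. For the lower bounds, the usual bump functions supported away from the samples do not work, because every blurred sample sees every pixel. We construct images whose blur vanishes exactly on $\La$.

Section~\ref{results} states the error estimates and applies them to functions. Section~\ref{proofs} contains the proofs, and Section~\ref{concl} lists some open questions.

\section{Approximation error under Gaussian blur}\label{results}

\subsection{Preliminaries}\label{prelim}

Bold letters denote discrete images, and their norms are unnormalized $\ell_p(\Om)$ norms. For points and frequencies, $|\cdot|$ is the maximum norm. For a multi-index, $|\alpha|=\alpha_1+\alpha_2$. The letters $C,c$ and the symbol $\asymp$ refer to positive absolute constants unless a dependence is stated. The periodic total variation is
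\[
\|\nabla\bu\|_1=\sum_{k\in\Om}|\nabla\bu[k]|,\qquad|\nabla\bu[k]|=|\bu[k+e_1]-\bu[k]|+|\bu[k+e_2]-\bu[k]| .
\]
It satisfies $\|\bu[\cdot+j]-\bu\|_1\le|j|\,\|\nabla\bu\|_1$.

As in \cite{CCY}, $\W$ is the undecimated tensor product B-spline framelet transform of \cite{RS}, of a fixed order and with $L$ levels. Its high-pass channels are the convolutions $\W_{l,\boldsymbol\alpha}$, with $l=0$ the finest level, and
\[
\|\lam\cdot\W\bu\|_1=\sum_{l=0}^{L-1}\sum_{\boldsymbol\alpha}\sum_{k\in\Om}\lambda_{l,\boldsymbol\alpha}[k]\,\big|(\W_{l,\boldsymbol\alpha}\bu)[k]\big| .
\]
The weights are nonnegative. We use two conditions on them.
\begin{enumerate}
\item[A1.] $\lambda_{0,\boldsymbol\alpha}[k]\ge\lambda_*>0$ for all $\boldsymbol\alpha$ and $k$.
\item[A2.] $\sum_l2^l\max_{\boldsymbol\alpha,k}\lambda_{l,\boldsymbol\alpha}[k]\le\lambda^*$.
\end{enumerate}

\begin{lemma}\label{equiv}
There is a constant $C_\W$, depending only on the order of the B-spline, such that A1 implies $\lambda_*\|\nabla\bu\|_1\le C_\W\|\lam\cdot\W\bu\|_1$, and A2 implies $\|\lam\cdot\W\bu\|_1\le C_\W\lambda^*\|\nabla\bu\|_1$.
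\end{lemma}

\begin{proof}
The inequality $\|\nabla\bu\|_1\le C_\W\sum_{\boldsymbol\alpha}\|\W_{0,\boldsymbol\alpha}\bu\|_1$, with periodic differences, is proved in \cite[Section~3.2]{CCY}. Conversely, the filter of $\W_{l,\boldsymbol\alpha}$ has sum zero, bounded $\ell_1$ norm and support of radius $O(2^l)$. Hence $\|\W_{l,\boldsymbol\alpha}\bu\|_1=O(2^l)\|\nabla\bu\|_1$.
\end{proof}

Let $\T=(\R/N\Z)^2$, with Lebesgue measure. Let $\cB_\omega$ be the space of trigonometric polynomials on $\T$ whose frequencies $\xi\in\frac{2\pi}N\Z^2$ satisfy $|\xi|\le\omega$. Bernstein's inequality states that
\begin{equation}\label{bern}
\|\partial_jv\|_p\le\omega\|v\|_p,\qquad v\in\cB_\omega,\quad1\le p\le\infty .
\end{equation}
By Poisson summation, the symbol of $\A_\sigma$ for $\sigma>0$ is
\begin{equation}\label{symbol}
\widehat{\ba}_\sigma(\xi)=e^{-\sigma^2\|\xi\|_2^2/2}\,\vartheta(\xi_1)\vartheta(\xi_2),\qquad
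\vartheta(t)=\frac{\sum_{n\in\Z}e^{-2\pi^2\sigma^2n^2}e^{2\pi\sigma^2nt}}{\sum_{n\in\Z}e^{-2\pi^2\sigma^2n^2}} .
\end{equation}
If $\sigma\ge1$ and $|\xi|\le\pi$, then $\frac12\le\vartheta(\xi_1)\vartheta(\xi_2)\le5$.

Let $P_\omega$ be the orthogonal projection of $\ell_2(\Om)$ onto the frequencies $|\xi|\le\omega$, where $0<\omega\le1$. At all other frequencies $\widehat{\ba}_{3/\omega}\le\frac12$. Therefore
\begin{equation}\label{highpass}
\|\bh-P_\omega\bh\|_2^2\le4\|\bh-\A_{3/\omega}\bh\|_2^2\le8\|\bh\|_\infty\|\bh-\A_{3/\omega}\bh\|_1\le\frac C\omega\|\bh\|_\infty\|\nabla\bh\|_1 .
\end{equation}

\subsection{Error analysis of the discrete model}

We begin with the upper bounds. They hold for every density and every noise level.

\begin{theorem}\label{upper}
There are absolute constants $m_0$, $c_1\in(0,1]$ and $C_1\ge1$ with the following property. Assume A1 and $m\ge m_0$. With probability at least $1-m^{-2}$, the two statements below hold for all $\sigma,\eta\ge0$, all $\bsf\in[0,M]^\Om$, all data \eqref{data} and all solutions of \eqref{model}. We write $V=C_\W\|\lam\cdot\W\bsf\|_1/\lambda_*$.
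\begin{enumerate}
\item We have
\begin{equation}\label{up1}
\frac1{N^2}\|\bu^\La-\bsf\|_2^2\le C\,\frac{MV}{N^2}\Big(\frac1{\rho\sigma_+}+r+\sigma\Big)+C\eta^2 .
\end{equation}
\item If $0<\omega\le c_1\sqrt\rho$ and $\sigma^2\omega^2\ge C_1(1+\omega r)$, then
\begin{equation}\label{up2}
\frac1{N^2}\|\bu^\La-\bsf\|_2^2\le C\,\frac{MV}{N^2\omega}+4e^{\sigma^2\omega^2/2}\eta^2 .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pfupper}. Put $C_0=2C_1/c_1^2$. If $s\ge C_0\sqrt{\ln m}$, then $\omega=c_1\sqrt\rho$ is admissible in \eqref{up2}, and we obtain
\begin{equation}\label{up3}
\frac1{N^2}\|\bu^\La-\bsf\|_2^2\le C\,\frac{MV}{N\sqrt m}+4e^s\eta^2 .
\end{equation}

\begin{remark}
For fixed $\sigma$ and $V=O(N)$, estimate \eqref{up1} replaces the term $\sqrt{N/m}\,(\ln N)^{3/2}$ of \eqref{old} by $N/m+\sqrt{\ln m/m}$. At a fixed density this doubles the exponent of $N$. The exponent is doubled in the same way for the weights with parameter $\beta\in(-1,1)$ in \cite[Theorem~2.8]{CCY}, since they satisfy A1 with $\lambda_*=N^{\min\{\beta,0\}}$. The factor $\sigma_{\min}^{-2}(\A_\sigma)$ disappears from both terms.
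\end{remark}

To state the main result, fix $C_{\bsf}>0$ and take the image class of \cite{CCY},
\[
\cF=\big\{\bsf\in[0,M]^\Om:\ \|\lam\cdot\W\bsf\|_1\le C_{\bsf}N\big\}.
\]
Let $E(\sigma,\La)$ be the supremum of $N^{-2}\|\bu^\La-\bsf\|_2^2$ over all $\bsf\in\cF$ and all solutions of \eqref{model} with $\eta=0$.

\begin{theorem}\label{main}
There are absolute constants $\rho_0,c_0>0$ and an absolute sequence $\varepsilon_m\to0$ with the following property. Assume A1 and A2, and let $\rho\le\rho_0$ and $\sigma\ge0$. With probability at least $1-\varepsilon_m$,
\begin{align*}
E(\sigma,\La)&\asymp\min\Big\{1,\frac N{m\sigma_+}\Big\}+\sqrt{\frac{\ln m}m}&&\text{if }s\le c_0\sqrt{\ln m},\\
E(\sigma,\La)&\asymp\frac1{\sqrt m}&&\text{if }s\ge C_0\sqrt{\ln m},
\end{align*}
and $c/\sqrt m\le E(\sigma,\La)\le C\sqrt{\ln m/m}$ for the remaining $s$. The constants in these estimates depend only on $M$, $C_{\bsf}$, $\lambda_*$, $\lambda^*$ and $C_\W$. On the same event, the lower bounds hold for the worst-case error over $\cF$ of every restoration method that uses the noise-free data \eqref{data}.
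\end{theorem}

The proof is in Section~\ref{pfmain}. The worst image in Theorem~\ref{main} depends on $\La$, whereas \cite{CCY} fixes the image first. The next result, proved in Section~\ref{pffixed}, shows that the term $N/(m\sigma_+)$ is present in that sense too.

\begin{proposition}\label{fixed}
Assume A1 and A2, and let $0<\epsilon<1$. There is $c_\epsilon>0$, depending only on $\epsilon$, $M$, $C_{\bsf}$, $\lambda_*$, $\lambda^*$ and $C_\W$, such that the following holds whenever $s\le c_\epsilon$. For some $\bsf\in\cF$ that does not depend on $\La$, with probability at least $1-\epsilon$, every solution of \eqref{model} with $\eta=0$ satisfies
\[
\frac1{N^2}\|\bu^\La-\bsf\|_2^2\ge c_\epsilon\min\Big\{1,\frac N{m\sigma_+}\Big\}.
\]
\end{proposition}

\subsection{Approximation of the underlying function}

Let $f$ be a function of bounded variation on $(\R/\Z)^2$ with values in $[0,M]$. Let $\phi$ be the tensor product B-spline that generates $\W$. Following \cite{CCY}, put
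\[
\bsf[k]=N^2\int_{\R^2}f(x)\phi(Nx-k)\,dx,\qquad u^\La=\sum_{k\in\Z^2}\bu^\La[k]\,\phi(N\cdot-k).
\]
When the blur is matched to the sample spacing, the error bound no longer depends on the resolution.

\begin{corollary}
Assume A1, A2 and $m\ge m_0$. With probability at least $1-m^{-2}$, every such $f$ satisfies
\[
\|u^\La-f\|_{L_2([0,1)^2)}^2\le
\begin{cases}
C'M\,\mathrm{TV}(f)\sqrt{\ln m/m}+C\eta^2,&1/\ln m\le s\le\ln m,\\[2pt]
C'M\,\mathrm{TV}(f)/\sqrt m+8e^s\eta^2,&s\ge C_0\sqrt{\ln m},
\end{cases}
\]
where $C'$ depends only on $\lambda^*/\lambda_*$ and $\phi$.
\end{corollary}

\begin{proof}
The shifts of $\phi$ are nonnegative, have integral one and sum to one. Hence $\|\nabla\bsf\|_1\le2N\,\mathrm{TV}(f)$, and Lemma~\ref{equiv} gives $V\le C'N\,\mathrm{TV}(f)$. Put $f_N=\sum_k\bsf[k]\phi(N\cdot-k)$. Jensen's inequality gives $\|u^\La-f_N\|_2^2\le N^{-2}\|\bu^\La-\bsf\|_2^2$. The value $f_N(x)$ is an average of $f$ over points within $O(1/N)$ of $x$, with density at most $N^2$. Thus
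\[
\|f_N-f\|_2^2\le M\|f_N-f\|_1\le C'M\,\mathrm{TV}(f)/N .
\]
Since $1/N\le1/\sqrt m$, the claim follows from \eqref{up1} and \eqref{up3}. In the first case we use that $1/(\rho\sigma_+)\le r$ and $\sigma\le r$.
\end{proof}

\section{Technical proofs}\label{proofs}

We write $\A=\A_\sigma$. In Sections~\ref{pfupper} and~\ref{pfmain}, $m$ exceeds a large absolute constant.

\subsection{Proof of Theorem~\ref{upper}}\label{pfupper}

Let $R=\lceil\sqrt{3\ln m}\,\rceil$ and $n=\lfloor\sqrt m/(4R)\rfloor$. Divide $\T$ into $n^2$ half-open squares of side $\bar r=N/n$, called \emph{blocks}. Divide each block into $R^2$ half-open squares of side $\bar t=\bar r/R$, called \emph{cells}. Then $4\le\bar t\sqrt\rho\le8$ and $\bar r\asymp r$.

\begin{lemma}\label{spread}
With probability at least $1-m^{-2}$, the set $\La$ meets at least half of the cells of every block.
\end{lemma}

\begin{proof}
A cell contains at least $\bar t^2/4\ge4/\rho$ pixels. A given set of $j$ pixels is missed by $\La$ with probability at most $(1-\rho)^j$. So a given family of $\lceil R^2/2\rceil$ cells is missed with probability at most $e^{-2R^2}$. The union bound gives a failure probability of at most $n^22^{R^2}e^{-2R^2}\le me^{-R^2}\le m^{-2}$.
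\end{proof}

The rest of the proof is deterministic and takes place on this event. Let $\La_0\subseteq\La$ consist of one point from each cell that meets $\La$.

\begin{lemma}\label{trace}
For every $\sigma\ge0$ and $\bh\in\R^\Om$,
\[
\|\bh\|_2^2\le C\Big(\frac1{\rho\sigma_+}+r+\sigma\Big)\|\bh\|_\infty\|\nabla\bh\|_1+\frac C\rho\|\A\bh\|_{\ell_2(\La)}^2 .
\]
\end{lemma}

\begin{proof}
Let $t_i=2^i\sigma_+$ for $i\ge0$, and let $Q_i(k)=\{x\in\Z^2:|x-k|\le t_i\}$. Let $\mu_i(k)$ be the mean of $\bh$ over $Q_i(k)$, and let $o_i(k)$ be the mean of $|\bh-\mu_i(k)|$ over $Q_i(k)$. The $\ell_1$ Poincar\'e inequality on a square gives $o_i(k)\le Ct_i^{-1}\sum_{x\in Q_i(k)}|\nabla\bh[x]|$. Each $x$ is within distance $t_i$ of at most $C(1+\rho t_i^2)$ points of $\La_0+N\Z^2$. Hence
\begin{equation}\label{osc}
\sum_{k\in\La_0}o_i(k)\le C(t_i^{-1}+\rho t_i)\|\nabla\bh\|_1 .
\end{equation}
We have $|\mu_i(k)-\mu_{i-1}(k)|\le Co_i(k)$ and $\ba_\sigma\le C\sum_{i\ge0}4^{-i}|Q_i(0)|^{-1}1_{Q_i(0)}$. Therefore
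\[
|(\A\bh)[k]-\mu_0(k)|\le C\sum_{i\ge0}4^{-i}\sum_{j\le i}o_j(k)\le C\sum_{i\ge0}4^{-i}o_i(k).
\]
Let $I$ be the first index with $t_I\ge\bar r$, so that $t_I\le C(r+\sigma)$. Let $D(k)$ be the mean of $|\bh-(\A\bh)[k]|$ over $Q_I(k)$. Then $D(k)\le C\sum_{i\le I}o_i(k)+C\sum_{i\ge0}4^{-i}o_i(k)$, and \eqref{osc} gives
\[
\sum_{k\in\La_0}D(k)\le C(\sigma_+^{-1}+\rho t_I)\|\nabla\bh\|_1 .
\]
Now average the inequality
\[
\bh[x]^2\le2(\A\bh)[k]^2+4\|\bh\|_\infty\big|\bh[x]-(\A\bh)[k]\big|
\]
over $x\in Q_I(k)$, and sum over $k\in\La_0$. A square of radius $t_I$ contains at least $c(t_I/\bar r)^2$ whole blocks of the periodic partition. So each $x$ is within distance $t_I$ of at least $c\rho t_I^2$ points of $\La_0+N\Z^2$. The left side therefore sums to at least $c\rho\|\bh\|_2^2$, and the lemma follows.
\end{proof}

For wide blur we must pass information across the holes. The next lemma is a special case of Yomdin's discrete Remez inequality \cite{Yom}. We include a short proof based on his counting argument.

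\begin{lemma}\label{remez}
Divide $[0,R)^2$ into $R^2$ unit cells, and let the finite set $Z$ meet at least $R^2/4$ of them. Let $1\le d\le R/300$. Every real polynomial $p$ of total degree at most $d$ satisfies
\[
\max_{[0,R]^2}|p|\le C_2^d\max_Z|p|,\qquad C_2=(64e)^2 .
\]
\end{lemma}

\begin{proof}
Take $y>\max_Z|p|$ such that $\Gamma=\{p^2=y^2\}$ contains none of the $2(R+1)$ grid lines. This excludes only finitely many $y$. Then $\Gamma$ meets the grid lines in at most $8dR$ points, and each such point lies in at most four closed cells. By Milnor's theorem \cite{Mil}, the real zero set of a bivariate polynomial of degree at most $j$ has at most $j(2j-1)$ connected components. So $\Gamma$ has at most $8d^2$ components. A closed cell that meets $\Gamma$ only in its interior contains a whole component. Thus at most $32dR+8d^2\le R^2/8$ closed cells meet $\Gamma$.

It follows that $|p|<y$ on at least $R^2/8$ closed cells, and in particular at their lower left corners. At least $R/16$ rows contain at least $R/16$ of these corners each.

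Suppose that a univariate polynomial of degree at most $d$ is bounded in modulus by one at $R/16$ or more integers of $[0,R]$. We can choose $d+1$ of these integers with consecutive gaps at least $R/(32d)$. Lagrange's formula then bounds the polynomial on $[0,R]$ by
\[
\sum_{i=0}^d\frac{(32d)^d}{i!\,(d-i)!}\le(64e)^d .
\]
Apply this on the selected rows and then on every vertical line. Finally let $y$ decrease to $\max_Z|p|$.
\end{proof}

We combine this with Bernstein's inequality, as Kovrijkine \cite{Kov} does for sets of positive measure.

\begin{lemma}\label{sampling}
There is an absolute $c_1\in(0,1]$ such that, for $0<\omega\le c_1\sqrt\rho$ and real $F\in\cB_\omega$,
\[
\|F\|_2\le e^{C(1+\omega r)}\rho^{-1/2}\|F\|_{\ell_2(\La_0)} .
\]
\end{lemma}

\begin{proof}
Let $K=16eC_2$ and $d=\lceil K(1+\omega\bar r)\rceil$. Since $\omega\bar r\le8c_1R$, we have $d\le R/300$ if $c_1$ is small and $m$ is large. For a block $Q$, let $\epsilon_Q$ be the error of best uniform approximation of $F$ on $Q$ by polynomials of degree at most $d$. Taylor expansion at any $x\in Q$ gives
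\[
\epsilon_Q\le\sum_{|\alpha|>d}\frac{\bar r^{|\alpha|}}{\alpha!}|\partial^\alpha F(x)| .
\]
Taking $L_2(\T)$ norms in $x$ and using \eqref{bern}, we get
\[
\Big(\sum_Q\bar r^2\epsilon_Q^2\Big)^{1/2}\le\sum_{j>d}\frac{(2\omega\bar r)^j}{j!}\|F\|_2\le\sum_{j>d}\Big(\frac{2e}K\Big)^j\|F\|_2\le\frac{\|F\|_2}{4C_2^d} .
\]
Put $y_Q=2R^{-1}\|F\|_{\ell_2(\La_0\cap Q)}$. At most $R^2/4$ points of $\La_0\cap Q$ have $|F|>y_Q$, so at least $R^2/4$ of them have $|F|\le y_Q$. Lemma~\ref{remez}, applied to the best approximation, gives $\sup_Q|F|\le2C_2^d(y_Q+\epsilon_Q)$. Summing over the blocks,
\[
\|F\|_2\le4C_2^d\,\bar t\,\|F\|_{\ell_2(\La_0)}+\tfrac12\|F\|_2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $\bh=\bu^\La-\bsf$. Since $\bsf$ is feasible, minimality and Lemma~\ref{equiv} give
\begin{equation}\label{hbounds}
\|\bh\|_\infty\le M,\qquad\|\nabla\bh\|_1\le2V,\qquad\rho^{-1}\|\A\bh\|_{\ell_2(\La)}^2\le4N^2\eta^2 .
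\end{equation}
So \eqref{up1} follows from Lemma~\ref{trace}.

The hypotheses of \eqref{up2} imply $\sigma\ge\rho^{-1/2}\ge1$. Let $F$ and $H$ be the trigonometric polynomials with frequencies in $(-\pi,\pi]^2$ that agree on $\Om$ with $\A P_\omega\bh$ and $\A(\bh-P_\omega\bh)$. This extension preserves the $2$-norm, and $F$ is real. The Sobolev embedding on each cell and \eqref{symbol} give
\begin{align*}
\rho^{-1}\|H\|_{\ell_2(\La_0)}^2&\le C\sum_{|\alpha|\le2}\rho^{-|\alpha|}\|\partial^\alpha H\|_2^2\\
&\le C\sup_{t>\omega}\,(1+\sigma^2t^2)^2e^{-\sigma^2t^2}\,\|\bh\|_2^2\le Ce^{-\sigma^2\omega^2/2}\|\bh\|_2^2 .
\end{align*}
By \eqref{symbol} again, $\|P_{\omega/4}\bh\|_2\le2e^{\sigma^2\omega^2/16}\|F\|_2$. Since $F=\A\bh-H$ on $\La_0$, Lemma~\ref{sampling} yields
\[
\|P_{\omega/4}\bh\|_2\le Ce^{C(1+\omega r)+\sigma^2\omega^2/16}\Big(\rho^{-1/2}\|\A\bh\|_{\ell_2(\La)}+e^{-\sigma^2\omega^2/4}\|\bh\|_2\Big).
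\]
If $C_1$ is large, the factor in front is at most $\frac12e^{\sigma^2\omega^2/4}$. Then
\[
\|P_{\omega/4}\bh\|_2^2\le\tfrac12e^{\sigma^2\omega^2/2}\rho^{-1}\|\A\bh\|_{\ell_2(\La)}^2+\tfrac12\|\bh\|_2^2 .
\]
Add \eqref{highpass} at the frequency $\omega/4$, absorb $\frac12\|\bh\|_2^2$, and insert \eqref{hbounds}. This proves \eqref{up2}.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{pfmain}

The upper bounds follow from \eqref{up1}, \eqref{up3} and $E\le M^2$, because $\sigma\le Cr$ when $s\le C_0\sqrt{\ln m}$. We turn to the lower bounds. The notation $o(1)$ means a quantity bounded by a function of $m$ alone that tends to zero.

\subsubsection*{Reduction to the heat operator}

Let $G=e^{\sigma_+^2\Delta/2}$ on $\T$. It is a contraction on every $L_p$. Expanding the exponential and using \eqref{bern}, we get
\begin{equation}\label{Ginv}
\|G^{\pm1}v-v\|_p\le\big(e^{\sigma_+^2\omega^2}-1\big)\|v\|_p,\qquad v\in\cB_\omega .
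\end{equation}
The operator $\A$ acts on functions on $\T$ by the same formula as on images. There is an absolute $\omega_0\in(0,1]$ such that, on $\cB_{\omega_0}$ and in every $L_p$ norm,
\begin{equation}\label{theta}
\A=\Theta G,\qquad\|\Theta\|\le2,\qquad\|\Theta^{-1}\|\le2,
\end{equation}
where $\Theta$ is a Fourier multiplier with a real even symbol. Indeed, for $\sigma\ge1$, formulas \eqref{symbol} and \eqref{bern} show that on $\cB_1$ the operator $\vartheta(-\mathrm i\partial_j)$ differs from the identity by at most $\sum_{n\ne0}e^{-(2\pi^2-2\pi)n^2}<10^{-5}$. For $\sigma<1$, both $\A$ and $G^{-1}$ differ from the identity on $\cB_{\omega_0}$ by at most $C\omega_0$.

Call a real $h\in\cB_{\omega_0}$ a \emph{fooling function of thickness $\ell$} for $\La$ if
\begin{equation}\label{fool}
Gh=0\ \text{on }\La,\qquad\|h\|_\infty\le C,\qquad\|\nabla h\|_1\le CN,\qquad\|h\|_2^2\ge cN\ell .
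\end{equation}
Here $\|\nabla h\|_1=\|\partial_1h\|_1+\|\partial_2h\|_1$. For $v\in\cB_1$ we have $\sum_{k\in\Om}|v(k)|\le\sum_{\alpha\in\{0,1\}^2}\|\partial^\alpha v\|_1\le4\|v\|_1$. Applying this to $v(\cdot+e_j)-v$, and using Parseval's identity, we get
\begin{equation}\label{restrict}
\|\nabla(v|_\Om)\|_1\le4\|\nabla v\|_1,\qquad\|v|_\Om\|_2=\|v\|_2 .
\end{equation}

Given a fooling function $h$, put $\bh=(\Theta^{-1}h)|_\Om$. By \eqref{theta}, \eqref{restrict} and Lemma~\ref{equiv}, both images $M/2\pm\gamma\bh$ belong to $\cF$, for some $\gamma>0$ depending only on $M$, $C_{\bsf}$, $\lambda^*$ and $C_\W$. They have the same data, since $\A\bh=0$ on $\La$. So every method has mean squared error at least $c\gamma^2\ell/N$ on one of them.

It therefore suffices to construct, with probability $1-o(1)$, fooling functions of the following thicknesses, where $s_0$ is a small absolute constant:
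\begin{enumerate}
\item[(I)] $\ell=\min\{N,1/(\rho\sigma_+)\}$ when $s\le s_0$;
\item[(II)] $\ell\asymp r$ when $s\le c_0\sqrt{\ln m}$;
\item[(III)] $\ell=\rho^{-1/2}$ when $s\ge c_0\sqrt{\ln m}$.
\end{enumerate}
Case (I) is not needed for $s>s_0$, because then $N/(m\sigma_+)=(sm)^{-1/2}\le C/\sqrt m$.

\subsubsection*{Bumps and cutoffs}

For $0<\tau\le N$, put $n_\tau=\lceil N/\tau\rceil$ and
\[
\Psi_\tau(x)=\prod_{j=1}^2\Big(\frac{\sin(\pi n_\tau x_j/N)}{n_\tau\sin(\pi x_j/N)}\Big)^4 .
\]
Then $\Psi_\tau\in\cB_{4\pi/\tau}$, $\Psi_\tau(0)=1$, and for every integer $\nu\ge1$,
\begin{equation}\label{bump}
0\le\Psi_\tau(x)\le\min\Big\{1,\Big(\frac\tau{2|x|}\Big)^4\Big\},\qquad\frac{c\tau^2}{\nu^2}\le\int_\T\Psi_\tau^\nu\le C\tau^2 .
\end{equation}
Here $|x|$ is the distance to $0$ in $\T$. The lower bound follows from \eqref{bern} applied to $\Psi_\tau^\nu$.

For $\omega\in\frac{2\pi}N\Z$ with $N\omega\ge(16\pi)^2$, define the wave packet
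\[
v_\omega(x)=\cos(\omega x_1)\,\Psi_{\sqrt{N/\omega}}(x).
\]
Its second factor belongs to $\cB_{\omega/4}$. So the frequencies of $v_\omega$ satisfy $3\omega/4\le|\xi|\le5\omega/4$, and
\begin{equation}\label{packet}
\|v_\omega\|_\infty\le1,\qquad\|v_\omega\|_1\asymp\|v_\omega\|_2^2\asymp N/\omega,\qquad\|\nabla v_\omega\|_1\le CN .
\end{equation}

The next lemma gives a bandlimited cutoff for any finite set, however clustered. It uses the trace of a projection to count dimensions, an idea familiar from Landau's density theorems \cite{Lan}.

\begin{lemma}\label{cutoff}
For each finite $Z\subset\T$ and $b>0$ there is $q_{Z,b}\in\cB_b$ such that
\[
0\le q_{Z,b}\le1,\qquad q_{Z,b}=1\ \text{on }Z,\qquad\int_\T q_{Z,b}\le|Z|\min\{N^2,(4\pi/b)^2\}.
\]
The map $Z\mapsto q_{Z,b}$ is nondecreasing and commutes with translations.
\end{lemma}

\begin{proof}
The number $D$ of frequencies with $|\xi|\le b/2$ is at least $\max\{1,(bN/4\pi)^2\}$. Consider the unit vectors $e(x)=D^{-1/2}(e^{\mathrm i\xi\cdot x})_{|\xi|\le b/2}$ in $\mathbb C^D$. Let $\Pi$ be the orthogonal projection onto the span of $\{e(z):z\in Z\}$, and put $q_{Z,b}(x)=\|\Pi e(x)\|_2^2$. The integral of this function is $N^2\operatorname{tr}(\Pi)/D\le N^2|Z|/D$. The other properties are immediate.
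\end{proof}

\subsubsection*{Case (I): narrow blur}

This construction works for every $m$-subset $\La$. Let $b=\omega_0/(2\sigma_+)$, $q=q_{\La,b}$ and $\tau=\sqrt{N\ell}$. We have $\tau\ge\ell\ge\sigma_+/\sqrt s$, so $\Psi_\tau\in\cB_b$ if $s_0$ is small. Lemma~\ref{cutoff} and \eqref{bern} give $\|q\|_1+\sigma_+\|\nabla q\|_1\le CsN^2$. By averaging over translations, some translate $\Psi$ of $\Psi_\tau$ satisfies
\[
\int_\T\big(q+\sigma_+|\partial_1q|+\sigma_+|\partial_2q|\big)\Psi\le Cs\tau^2 .
\]
The function $F=(1-q)\Psi\in\cB_{2b}$ vanishes on $\La$ and has values in $[0,1]$. For small $s_0$,
\[
\|\nabla F\|_1\le C\tau+C\rho\sigma_+N\ell\le CN,\qquad\|F\|_2^2\ge\int_\T\Psi^2-2\int_\T q\Psi\ge cN\ell .
\]
By \eqref{Ginv}, $G^{-1}$ has norm at most $e$ on $\cB_{2b}$. It does not decrease the $L_2$ norm. Hence $h=G^{-1}F$ satisfies \eqref{fool}.

\subsubsection*{From small samples to zero samples}

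In the other two cases we first find a function whose blurred samples are small, and then correct it. Interpolation on all of $\La$ would be too unstable, because of rare clusters. So we interpolate on most of the points and remove the rest with Lemma~\ref{cutoff}.

Let $\widetilde\La$ contain each pixel independently with probability $2\rho$. Then $|\widetilde\La|\ge m$ with probability at least $1-e^{-m/4}$. We can therefore couple the two sets so that $\La\subseteq\widetilde\La$ with probability $1-o(1)$, and it is enough to fool $\widetilde\La$.

The allocation rule in the next proof is parking on a tree; compare \cite{GP}. Products of elementary Lagrange factors are a standard tool for Fourier matrices; see \cite{Li}.

\begin{lemma}\label{interp}
There is an absolute $K_0\ge1$ such that the following holds with $\omega_1=K_0\sqrt\rho$. For each $T\ge2$ there is a partition $\widetilde\La=\Lg\cup\Lb$ with these properties.
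\begin{enumerate}
\item[(a)] $\Lb$ is a nondecreasing function of $\widetilde\La$, and $\EE|\Lb|\le C(mT^{-2}+m^{-1/2})$.
\item[(b)] Distinct points of $\Lg$ are at distance at least $\delta=\rho^{-1/2}/T$.
\item[(c)] Every $y:\Lg\to\R$ extends to a real $Y\in\cB_{\omega_1}$ with
\[
\|Y\|_\infty\le e^{C\ln^2T}\|y\|_\infty,\qquad\|Y\|_1\le e^{C\ln^2T}\rho^{-1}\|y\|_1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $2^g\le\sqrt m<2^{g+1}$. For $0\le i\le g$, the squares of level $i$ are the half-open dyadic subsquares of $[0,N)^2$ of side $t_i=2^{i-g}N$. Note that $1\le t_0\sqrt\rho<2$. Put $I=\min\{g,\lceil\log_2T\rceil\}$, and fix an ordering of $\Om$.

Send each point of $\widetilde\La$ to its square of level $0$. Each square of level at most $I$ keeps the first $31$ points that reach it, in the fixed ordering, and passes the others to the next level. Let $\Lb$ consist of the points that are not kept at any level $i\le I$, together with the points at distance less than $\delta$ from another point of $\widetilde\La$. A square passes a point exactly when $31$ earlier points also reach it. By induction on the level, $\Lb$ is nondecreasing in $\widetilde\La$. Property (b) is clear.

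\emph{The size of $\Lb$.} Let $\beta_i$ be the maximum of $\EE e^O-1$ over the squares of level $i$, where $O$ is the number of points that the square passes on. A square of level $0$ has at most $9/\rho$ pixels. So the number $X$ of points reaching it satisfies $\EE e^X\le e^{18(e-1)}\le e^{31}$. For $x\ge0$ we have
\[
e^{\max\{x-31,0\}}-1\le e^{-31}(e^x-1).
\]
This gives $\beta_0\le1$. The four children of a square are independent, so by induction
\[
\beta_i\le e^{-31}\big((1+\beta_{i-1})^4-1\big)\le\beta_{i-1}/2 .
\]
There are at most $m4^{-I}$ squares of level $I$. Hence the expected number of points that are never kept is at most $m8^{-I}\le mT^{-3}+8m^{-1/2}$. The expected number of points with a neighbour closer than $\delta$ is at most $Cm\rho\delta^2=CmT^{-2}$. This proves (a).

\emph{Interpolation.} Sort the points of $\Lg$ kept at level $i$ by their rank in their square and by the parities of the two coordinates of that square. This gives at most $124$ classes for each level, and each class of level $i$ is $t_i$-separated.

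Fix $k\in\Lg$ and a class $Z$ of level $i$, and write $t=t_i$. We claim that some $F\in\cB_{C/t}$ satisfies
\[
F(k)=1,\qquad F=0\ \text{on }Z\setminus\{k\},\qquad\|F\|_\infty\le Ct/\delta\le CT^2 .
\]
The set $Z'=\{k\}\cup\{z\in Z:|z-k|\ge t/2\}$ is $t/2$-separated. Take $\tau=ct$ with $c$ small. By \eqref{bump}, the matrix $(\Psi_\tau(z-z'))_{z,z'\in Z'}$ has unit diagonal and off-diagonal row sums at most $\frac12$. So a combination of the $\Psi_\tau(\cdot-z)$, with coefficients of modulus at most $2$, equals one at $k$ and zero on the rest of $Z'$. This combination is bounded by $C$. At most one point $k'$ of $Z$ lies outside $Z'$. If there is one, choose $j$ with $\delta\le|k_j-k'_j|<t/2$, and multiply by
\[
\frac{1-e^{2\pi\mathrm i(x_j-k'_j)/t}}{1-e^{2\pi\mathrm i(k_j-k'_j)/t}} .
\]
This factor lies in $\cB_{2\pi/t}$ and is bounded by $t/(2\delta)$. The claim follows.

Let $\Phi_k$ be $\Psi_{t_0}(\cdot-k)$ times the real part of the product of these functions $F$ over all classes. Then $\Phi_k(k)=1$, and $\Phi_k$ vanishes on the rest of $\Lg$. Its bandwidth is at most $C\sum_it_i^{-1}\le K_0\sqrt\rho$. There are at most $C\ln T$ classes, so $|\Phi_k|\le e^{C\ln^2T}\Psi_{t_0}(\cdot-k)$. By (b) and \eqref{bump}, we have $\sum_{k\in\Lg}\Psi_{t_0}(\cdot-k)\le CT^2$ and $\|\Psi_{t_0}\|_1\le C/\rho$. Thus $Y=\sum_ky(k)\Phi_k$ satisfies (c).
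\end{proof}

We now fix $\rho_0=(\omega_0/(6K_0))^2$. For the rest of Section~\ref{pfmain}, put
\[
S=\max\{s,\sqrt{\ln m}\},\qquad T=S^2,\qquad b=\sqrt\rho\,S^{-3/2},\qquad q=q_{\Lb,b}.
\]
The function $q$ is nondecreasing in $\widetilde\La$. Since $N^2b^2=mS^{-3}$, Lemmas~\ref{cutoff} and~\ref{interp} give
\begin{equation}\label{qsmall}
N^{-2}\,\EE\int_\T q\le C\big(S^{-1}+m^{-1/2}\big)=o(1).
\end{equation}

\begin{lemma}\label{correct}
Let $\rho^{-1/2}\le\ell\le r$. Suppose that a real $v\in\cB_{5\omega_1}$ satisfies
\begin{enumerate}
\item[(i)] $\|v\|_\infty\le1$, $\|v\|_1\le CN\ell$, $\|\nabla v\|_1\le CN$ and $\|v\|_2^2\ge cN\ell$;
\item[(ii)] $\int_\T q|v|=o(N\ell)$;
\item[(iii)] $\|Gv\|_{\ell_\infty(\Lg)}+(\rho N\ell)^{-1}\|Gv\|_{\ell_1(\Lg)}\le Ce^{-K_0^2s-cS}$.
\end{enumerate}
Then, for large $m$, the set $\widetilde\La$ has a fooling function of thickness $\ell$.
\end{lemma}

\begin{proof}
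Extend $Gv|_{\Lg}$ to $Y$ by Lemma~\ref{interp}(c), and put $w=G^{-1}Y$. The norm of $G^{-1}$ on $\cB_{\omega_1}$ is at most $e^{K_0^2s}$, and $e^{C\ln^2T-cS}=o(1/S)$. Since $\omega_1\ell\le K_0S$, condition (iii) and \eqref{bern} give
\[
\|w\|_\infty=o(1),\qquad\|w\|_1=o(N\ell/S),\qquad\|\nabla w\|_1=o(N).
\]
Define
\[
h=G^{-1}\big((1-q)\,G(v-w)\big)\in\cB_{6\omega_1}\subseteq\cB_{\omega_0}.
\]
The factor $1-q$ vanishes on $\Lb$, and $G(v-w)$ vanishes on $\Lg$. So $Gh=0$ on $\widetilde\La$.

To estimate $h$, we use the identity
\[
G^{-1}(\kappa\,Gz)=\sum_\alpha\frac{(-\sigma_+^2)^{|\alpha|}}{\alpha!}\,(\partial^\alpha G^{-1}\kappa)\,\partial^\alpha z ,
\]
which is checked on pairs of exponentials. For $\kappa\in\cB_b$ and $z\in\cB_{5\omega_1}$, it combines with \eqref{bern} and \eqref{Ginv} to give
\begin{equation}\label{commute}
\|G^{-1}(\kappa\,Gz)-\kappa z\|_p\le\big(e^{\sigma_+^2b^2+10\sigma_+^2b\omega_1}-1\big)\|\kappa\|_\infty\|z\|_p=o(1)\,\|\kappa\|_\infty\|z\|_p .
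\end{equation}
The last step holds because $b\le\omega_1$ and $\sigma_+^2b\omega_1\le K_0S^{-1/2}$.

Take $\kappa=1-q$ and $z=v-w$. Then \eqref{commute} gives $\|h\|_\infty\le C$ and
\[
\|h-v\|_2\le o(1)\|z\|_2+\|w\|_2+\|qv\|_2=o(\sqrt{N\ell}).
\]
Hence $\|h\|_2^2\ge cN\ell$. Finally, $\partial_jh=G^{-1}(\partial_j\kappa\,Gz)+G^{-1}(\kappa\,G\partial_jz)$. Applying \eqref{commute} to both terms and using $b\ell\le1$, we get
\[
\|\nabla h\|_1\le C\big(b\|z\|_1+\|\nabla z\|_1\big)\le CN .\qedhere
\]
\end{proof}

\subsubsection*{Case (II): features in the holes}

Assume $s\le c_0\sqrt{\ln m}$, where $c_0\le1$ is chosen below. Then $S=\sqrt{\ln m}$. Put $\ell=\lfloor r/12\rfloor$ and $\nu=\lfloor\omega_1\ell/(16\pi)\rfloor\asymp S$. Let $J$ be $\Psi_{\ell/4}^\nu$, normalized to have integral one. Then $J\in\cB_{\omega_1}$ is even and nonnegative, and by \eqref{bump} its mass on $\{|y|\ge\ell/4\}$ is at most $C\nu^216^{-\nu}$. Also $\ell^2/\sigma_+^2\ge c\ln m/s\ge cS$. Therefore
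\begin{equation}\label{tail}
\int_{|y|\ge\ell}GJ\le C\nu^216^{-\nu}+Ce^{-\ell^2/(8\sigma_+^2)}\le Ce^{-c_2S},
\end{equation}
where $c_2>0$ is absolute and does not depend on $c_0$.

Take $n=\lfloor N/(3\ell)\rfloor^2$ disjoint half-open squares $H_i$ with integer corners and side $3\ell$. Let $Q_i$ be the concentric half-open square of side $\ell$. The events $H_i\cap\widetilde\La=\emptyset$ are independent, and each has probability
\[
p_0=(1-2\rho)^{9\ell^2}\ge e^{-36\rho\ell^2}\ge m^{-1/4}.
\]
Put $n_1=\lceil N/(\ell p_0)\rceil$. Since $N/\ell\asymp\sqrt{m/\ln m}$, we have $n_1\le n$. Select the $n_1$ indices $i$ for which $\EE\int_{Q_i}J*q$ is smallest. This selection is deterministic. By \eqref{qsmall}, the selected expectations sum to at most $(n_1/n)\,\EE\int_\T q=o(n_1\ell^2)$.

Let $U$ be the union of the selected $Q_i$ for which $H_i\cap\widetilde\La=\emptyset$, and put $v=J*1_U$. We check the hypotheses of Lemma~\ref{correct}.

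The number of squares in $U$ is binomial with mean $n_1p_0\asymp N/\ell$. So it has order $N/\ell$ with probability $1-o(1)$. Then $U$ has area of order $N\ell$ and perimeter of order $N$. Moreover, $v\ge\frac12$ on the central square of side $\ell/2$ in each $Q_i\subseteq U$. This gives (i).

For (ii) we use Harris's inequality \cite{Har}: under a product measure, a nondecreasing and a nonincreasing function have nonpositive covariance. The quantity $\int_{Q_i}J*q$ is nondecreasing in $\widetilde\La$, and the indicator of $H_i\cap\widetilde\La=\emptyset$ is nonincreasing. Thus
\[
\EE\int_\T qv=\EE\int_UJ*q\le p_0\,o(n_1\ell^2)=o(N\ell).
\]
By Markov's inequality, (ii) holds with probability $1-o(1)$.

For (iii), write $Gv(k)=\int_\T GJ(y)\,1_{U+y}(k)\,dy$. If $|y|<\ell$, then $U+y$ contains no point of $\widetilde\La$. For every $y$, it contains at most $CT^2\rho N\ell$ points of $\Lg$, by Lemma~\ref{interp}(b). By \eqref{tail}, the left side of (iii) is at most $CS^4e^{-c_2S}$. So (iii) holds for $c_0=\min\{1,c_2/(4K_0^2)\}$. Lemma~\ref{correct} now gives a fooling function of thickness $\ell\asymp r$.

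\subsubsection*{Case (III): oscillation finer than the sample spacing}

Assume $s\ge c_0\sqrt{\ln m}$, so that $s\ge c_0S$. Put $\ell=\rho^{-1/2}$, and choose $\omega\in\frac{2\pi}N\Z\cap[3\omega_1,4\omega_1]$. Then $v_\omega\in\cB_{5\omega_1}$, and every translate of $v_\omega$ satisfies (i) by \eqref{packet}. For $\Psi\in\cB_{\omega/4}$ we have
\[
G\big(e^{\pm\mathrm i\omega x_1}\Psi\big)=e^{-\sigma_+^2\omega^2/2}\,e^{\pm\mathrm i\omega x_1}\,e^{\pm\mathrm i\sigma_+^2\omega\partial_1}G\Psi .
\]
By \eqref{bern}, the $L_p$ norm of this function is at most $e^{-\sigma_+^2\omega^2/4}\|\Psi\|_p$. Hence
\[
\|Gv_\omega\|_\infty\le e^{-2K_0^2s},\qquad\|Gv_\omega\|_1\le CN\ell\,e^{-2K_0^2s}.
\]
Let $v$ range over the translates of $v_\omega$. The averages of $\int_\T q|v|$ and of $\|Gv\|_{\ell_1(\Lg)}$ are
\[
N^{-2}\|q\|_1\|v_\omega\|_1\qquad\text{and}\qquad N^{-2}|\Lg|\,\|Gv_\omega\|_1 .
\]
Choose a translate for which both quantities are at most three times their averages. By \eqref{qsmall} and Markov's inequality, (ii) holds with probability $1-o(1)$. Lemma~\ref{interp}(b) gives $|\Lg|\le CmT^2$, so the left side of (iii) is at most $CS^4e^{-2K_0^2s}$. Since $s\ge c_0S$, condition (iii) holds. Lemma~\ref{correct} gives a fooling function of thickness $\rho^{-1/2}$, and Theorem~\ref{main} is proved.\qed

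\subsection{Proof of Proposition~\ref{fixed}}\label{pffixed}

In this proof $C$ and $c$ may depend on $M$, $C_{\bsf}$, $\lambda_*$, $\lambda^*$ and $C_\W$. Let $K\ge(16\pi)^2$ be a constant to be chosen. Let $\omega$ be the least element of $\frac{2\pi}N\Z$ with $\omega\ge K\max\{\rho\sigma_+,1/N\}$. For $s\le1$ we have $\sigma_+\omega\le2K\sqrt s$. So if $s$ is small in terms of $K$, then $v_\omega\in\cB_b$ with $b=\omega_0/(2\sigma_+)$.

Put $q=q_{\La,b}$ and $w=\A^{-1}(q\,\A v_\omega)\in\cB_{2b}$. Then $\A w=\A v_\omega$ on $\La$. By \eqref{Ginv} and \eqref{theta}, $\A^{-1}$ has norm at most $2e$ on $\cB_{2b}$, so $\|w\|_\infty\le2e$. The function $\EE q$ lies in $\cB_1$ and is invariant under integer translations. It is therefore constant, and Lemma~\ref{cutoff} shows that it is at most $Cs$. By \eqref{bern} and \eqref{packet},
\[
\EE\|\nabla w\|_1\le Cb\,s\,\|v_\omega\|_1\le C\rho\sigma_+N/\omega\le CN/K .
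\]

Choose $0<\gamma\le M/(4e)$, independent of $K$, such that $\bsf=M/2+\gamma v_\omega|_\Om$ belongs to $\cF$. This is possible by \eqref{packet}, \eqref{restrict} and Lemma~\ref{equiv}. The image $M/2+\gamma w|_\Om$ is feasible for the data of $\bsf$. By minimality, Lemma~\ref{equiv}, \eqref{restrict} and Markov's inequality, with probability at least $1-\epsilon$ every solution satisfies $\|\nabla\bu^\La\|_1\le CN/(\epsilon K)$.

Since $\bsf-P_{\omega/2}\bsf=\gamma v_\omega|_\Om$, estimate \eqref{highpass} gives
\[
\|\bu^\La-\bsf\|_2\ge\gamma\|v_\omega\|_2-\|\bu^\La-P_{\omega/2}\bu^\La\|_2\ge\Big(c-\frac C{\sqrt{\epsilon K}}\Big)\sqrt{N/\omega}.
\]
Choose $K$ so that the bracket is at least $c/2$. The claim follows from
\[
\frac1{N\omega}\ge\frac1{2K}\min\Big\{1,\frac N{m\sigma_+}\Big\}.\tag*{\qed}
\]

\section{Conclusion}\label{concl}

For sparse, noise-free random samples, the smallest singular value of a Gaussian blur does not govern the worst-case error of \eqref{model}. As the blur widens, the order of that error falls from $\min\{1,N/m\}+\sqrt{\ln m/m}$ to $1/\sqrt m$. Outside the transition window, no other method has a smaller order. Three questions remain open. The first is whether the window $c_0<s/\sqrt{\ln m}<C_0$ contains a single critical value. The second is whether the factor $\sqrt{\ln m}$ persists for an image chosen independently of $\La$. The third is the exact joint dependence on $\sigma$ and $\eta$, for which we have only proved upper bounds.

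\end{document}
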